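# Counting the Unstable Eigenvalues of Standing Pulses in a Wizard Hat Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear stability of standing pulses in the neural field equation of Guo and Chow, which has a wizard hat connection function and a piecewise-linear gain with a jump. Pulses are assumed to cross the threshold transversally. We prove that a pulse with $N$ excited intervals has at least $N-1$ positive eigenvalues, for all parameter values and without any symmetry assumption. For the Heaviside gain with net excitatory connections, this bound is attained for every $N$. For single-pulses we find the exact number of positive eigenvalues. Together these results give a necessary and sufficient condition for a pulse to be linearly stable. For an open set of connection and gain parameters, infinitely many linearly stable pulses coexist at one threshold.

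## 1. Introduction

Localized stationary solutions of neural field equations are a model of working memory, provided that they are stable. Guo and Chow [6, 7] studied them for the equation

$$u_t(x,t)+u(x,t)=\int_{-\infty}^{\infty}w(x-y)f[u(y,t)]\,dy \tag{1.1}$$

with

$$f[u]=[\alpha(u-u_T)+1]\,\Theta(u-u_T),\qquad w(x)=Ae^{-a|x|}-e^{-|x|}. \tag{1.2}$$

Here $\Theta$ is the Heaviside function. Throughout, $A>1$, $a>1$, $\alpha\ge0$ and $u_T>0$. We write $\beta=1-\alpha u_T$, so that $f[u]=\alpha u+\beta$ above threshold.

An *$N$-pulse* is a stationary solution that exceeds $u_T$ on $N$ bounded intervals $(l_j,r_j)$, with $l_1<r_1<\dots<l_N<r_N$, lies below $u_T$ outside their closures, and has $u'\neq0$ at their endpoints. The intervals $(r_j,l_{j+1})$ are its *gaps*. A *single-pulse* is a 1-pulse, with or without a dimple.

For $\alpha=0$, Amari [1] determined the stability of single-pulses. Spectral treatments of that case are in [4, 13]. Laing and Troy [11] gave stability criteria for double-pulses of equal widths when $\alpha=0$, and found none stable in a lateral inhibition example.

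For $\alpha>0$, Guo and Chow [7] derived the eigenvalue equation and reduced it to a determinant, which they evaluated for particular parameters. In their examples the small and third pulses are unstable and the large pulse is stable. The symmetric double-pulses that they tested, all with $\alpha=0$, are unstable. They left general statements open. Guo and Yang [8] later announced the existence of countably many symmetric and asymmetric multiple pulses.

In this paper we prove the following.

1. Every $N$-pulse has at least $N-1$ positive eigenvalues (Theorem 6.2). This is the main result.
2. If $\alpha=0$ and $A>a$, then for every $N$ there are thresholds at which an $N$-pulse has exactly $N-1$ positive eigenvalues (Theorem 3.1).
3. The number of positive eigenvalues of a single-pulse is given by an exact formula, which extends Amari's criterion to every $\alpha\ge0$ (Theorem 5.1).
4. For an open set of $(A,a,\alpha)$, which contains the main example of [7], infinitely many stable single-pulses coexist at one explicit threshold (Theorem 5.2).
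5. If $A\le a$, the bound $N-1$ also holds for general nondecreasing gains that vanish below threshold and are positive and $C^1$ above it (Theorem 6.3).

We know of no earlier bound for this model that covers all $N$-pulses. The proof uses the Hamiltonian structure of the stationary equation, as do [5, 8]. It also uses the Lagrangian planes and conjugate points familiar from the Maslov index theory of reaction–diffusion pulses [2, 3, 12]. We prove directly everything we need about them.

## 2. Eigenvalue equation for stability

Let $u$ be an $N$-pulse and $g=f[u]$. Define the measures

$$\mu_j=\alpha\,1_{(l_j,r_j)}\,dx+\frac{\delta_{l_j}}{|u'(l_j)|}+\frac{\delta_{r_j}}{|u'(r_j)|},\qquad \mu=\sum_j\mu_j .$$

The eigenvalue equation of [7], written for $N$ intervals, is

$$(1+\lambda)v(x)=\int w(x-y)v(y)\,d\mu(y). \tag{2.1}$$

Its right side defines a compact self-adjoint operator on $L^2(\mu)$. The distributional derivative of $g$ is $u'\mu$, so $v=u'$ solves (2.1) with $\lambda=0$.

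Let $n(u)$ be the number of positive eigenvalues, counted with multiplicity. We call $u$ *unstable* if $n(u)>0$, and *stable* if $n(u)=0$ and the zero eigenvalue is simple. As in [7], stability always means linear stability.

The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. By the spectral theorem, $n(u)$ is the index of

$$\mathcal E(v)=\int v^2\,d\mu-\iint w(x-y)v(x)v(y)\,d\mu(x)\,d\mu(y). \tag{2.2}$$

The kernel of $\mathcal E$ is the eigenspace of $\lambda=0$.

## 3. The Amari case ($\alpha=0$)

We first show that the bound $N-1$ cannot be raised. The pulses we construct have long excited intervals separated by gaps of bounded length.

**Theorem 3.1.** *Let $\alpha=0$, $A>a$ and $N\ge1$. If $\epsilon>0$ is small enough and $u_T=A/a-1+\epsilon$, there is an $N$-pulse with $n(u)=N-1$.*

*Proof.* Let $W(x)=\int_0^xw$ and $W_\infty=A/a-1$. For $x>0$ we have $W=W_\infty+\eta>0$, where $\eta(x)=e^{-x}-(A/a)e^{-ax}$. The zero of $\eta$ is $d_*=\ln(A/a)/(a-1)$, and $w(d_*)=(a-1)e^{-d_*}>0$.

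Given endpoints $x_1<\dots<x_{2N}$, put $d_k=x_{k+1}-x_k$ and

$$u(x)=\sum_j(-1)^{j+1}W(x-x_j),\qquad F_k=\sum_{i\le k<j}(-1)^{i+j+1}\eta(x_j-x_i).$$

Then $F_0=F_{2N}=0$ and $F_i-F_{i-1}=(-1)^{i+1}(u(x_i)-W_\infty)$. The conditions $u(x_i)=u_T$ therefore say that $F_k=\epsilon$ for odd $k$ and $F_k=0$ for even $k$.

For odd $k$ replace $d_k$ by $z_k=e^{-d_k}$. Writing $|z_k|^a$ for $z_k^a$ makes $F$ a $C^1$ map near the point where all $z_k=0$ and all even $d_k=d_*$. At that point $F=0$, and the Jacobian is triangular. Its diagonal entries are $w(d_*)$ for even $k$ and $(1-e^{-d_*})^{n_k}$ for odd $k$, where $n_k$ is the number of adjacent gaps. The inverse function theorem gives a solution with $z_k\sim\epsilon(1-e^{-d_*})^{-n_k}>0$.

We check that $u$ is a pulse. As $\epsilon\to0$, the function $u-u_T$ is uniformly $C^1$-close to the following profiles.

- Near $x_1$ it is close to $W(x-x_1)$, and symmetrically near $x_{2N}$.
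- Far from all endpoints it is close to $W_\infty$ inside $(x_1,x_{2N})$ and to $-W_\infty$ outside.
- Near a gap, translated to $(0,d_*)$, it is close to $W(d_*)-W(x)+W(x-d_*)$.

The last profile is symmetric about $d_*/2$. Since $W$ is strictly concave on $[0,d_*]$, the profile is negative on $(0,d_*)$ and has simple zeros at the ends. At $x=d_*+s$ with $s>0$, it equals $W_\infty-(C_1e^{-as}-C_2e^{-s})$, where $C_2>0$ and $C_1-C_2=W_\infty$. This is at least $W_\infty(1-e^{-s})>0$. Hence $u$ is an $N$-pulse for small $\epsilon$.

Finally, put $v(x_i)=u'(x_i)\theta_i$ and $\zeta_k=\theta_{k+1}-\theta_k$. Since $|u'(x_i)|=\sum_j(-1)^{i+j}w(x_i-x_j)$,

$$\mathcal E(v)=\sum_{i<j}(-1)^{i+j}w(x_j-x_i)(\theta_j-\theta_i)^2=-\sum_{k,m}\frac{\partial F_k}{\partial d_m}\zeta_k\zeta_m .$$

The even block of $\partial F_k/\partial d_m$ has size $N-1$ and tends to $w(d_*)I$. The odd block has size $N$ and equals $-\epsilon(I+o(1))$. So the index is $N-1$. ∎

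## 4. ODE form of the eigenvalue problem

### 4.1. States

Let $\mathcal A=\operatorname{diag}(-a,a,-1,1)$ and $\mathbf e=(1,-1,1,-1)$. A *state* with *source* $\phi$, a signed measure, is a function $S=(P_L,P_R,Q_L,Q_R)$ satisfying

$$S'=\mathcal AS+\phi\,\mathbf e .$$

Put $p=A(P_L+P_R)$ and $q=Q_L+Q_R$. The *field* of $S$ is the continuous function $y=p-q$. We have $p'=aA(P_R-P_L)$, $q'=Q_R-Q_L$ and

$$p''=a^2p-2aA\phi,\qquad q''=q-2\phi. \tag{4.1}$$

Let $\mathbf a(x)=(e^{ax},e^x)$ and $\mathbf b(x)=(Ae^{-ax},-e^{-x})$, so that $w(x-x')=\mathbf a(x)\cdot\mathbf b(x')$ for $x\le x'$. Define

$$\mathbf L=(e^{ax}P_L,\;e^xQ_L),\qquad \mathbf R=(Ae^{-ax}P_R,\;-e^{-x}Q_R).$$

Then

$$\mathbf L'=\phi\,\mathbf a,\qquad \mathbf R'=-\phi\,\mathbf b,\qquad y=\mathbf b\cdot\mathbf L+\mathbf a\cdot\mathbf R. \tag{4.2}$$

We use the symplectic form

$$[S,\tilde S]=\mathbf L\cdot\tilde{\mathbf R}-\mathbf R\cdot\tilde{\mathbf L}=\frac{p\tilde p'-p'\tilde p}{2aA}-\frac{q\tilde q'-q'\tilde q}{2}$$

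and the quadratic forms

$$H(S)=\tfrac12[S,\mathcal AS]=aAP_LP_R-Q_LQ_R,\qquad J(S)=\mathbf L\cdot\mathbf R=AP_LP_R-Q_LQ_R .$$

Note that $[\mathbf e,S]=y$. Where the sources are bounded functions, differentiation gives

$$[S,\tilde S]'=\phi\tilde y-\tilde\phi y,\qquad H(S)'=\phi y'. \tag{4.3}$$

A two-dimensional subspace of $\mathbb R^4$ is *Lagrangian* if $[\cdot,\cdot]$ vanishes on it.

**Lemma 4.1.** *Suppose that $H(S)=0$ and $Q_LQ_R\ne0$ at some point. There the span of $S$ and $\mathcal AS$ is a Lagrangian plane $\{\mathbf L=M\mathbf R\}$ with $M$ symmetric. The matrix $M$ is negative definite if $Q_LQ_R>0$ and positive definite if $Q_LQ_R<0$. The determinant $\det(\mathbf R(S),\mathbf R(\mathcal AS))$ has the sign of $P_RQ_R$.*

*Proof.* We have $[S,\mathcal AS]=0$ and

$$J(c_1S+c_2\mathcal AS)=-(a-1)\,Q_LQ_R\,(c_1^2/a+c_2^2).$$

So $J$ is definite on the plane, which is therefore a graph over $\mathbf R$. The determinant equals $A(a-1)e^{-(a+1)x}P_RQ_R$. ∎

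### 4.2. Conditions in the gaps

Let $Z$ be the state with source $g$ that has $\mathbf L=0$ to the left of the pulse and $\mathbf R=0$ to the right. Its field is $u$. Its derivative $Z'$ is a state with source $u'\mu$ and field $u'$.

By (4.3), $H(Z)=\int_0^{u}f$, which vanishes in every gap. All four components of $Z$ are positive there. In the $j$th gap we can therefore write

$$\sqrt{aA}\,e^{ax}P_L=m_je^{s_j},\quad \sqrt{aA}\,e^{-ax}P_R=m_je^{-s_j},\quad e^xQ_L=m_je^{t_j},\quad e^{-x}Q_R=m_je^{-t_j}, \tag{4.4}$$

with constants $m_j>0$, $s_j$ and $t_j$. By (4.2), $s_j$ and $t_j$ are strictly increasing in $j$.

In this gap, $Z$ and $Z'=\mathcal AZ$ span the plane $\{\mathbf L=M_j\mathbf R\}$. Substitution shows that

$$M_j=-\frac1{a-1}\begin{pmatrix}\frac{a+1}{A}\,e^{2s_j}&2\sqrt{a/A}\;e^{s_j+t_j}\\[2pt] 2\sqrt{a/A}\;e^{s_j+t_j}&(a+1)\,e^{2t_j}\end{pmatrix}. \tag{4.5}$$

## 5. Stability criteria for single-pulses

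### 5.1. The number of positive eigenvalues

Let $T_X$ be the operator on $L^2(-X,X)$ with kernel $w(x-y)$. Let $\nu(X)$ be the number of eigenvalues of $\alpha T_X$ greater than 1, counted with multiplicity. When 1 is not an eigenvalue, let $h_X$ solve $h=T_X(1+\alpha h)$ and put

$$\Psi(X)=h_X(X),\qquad \Phi(X)=\frac{\Psi(X)}{1+\alpha\Psi(X)} .$$

The function $\Phi$ gives the threshold in terms of the half-width, like the existence functions of [1, 6].

**Theorem 5.1.** *Let $u$ be a single-pulse with excited interval $(-X,X)$.*

*(i) If 1 is not an eigenvalue of $\alpha T_X$, then $\Phi(X)=u_T$, $\beta\neq0$, and*

$$n(u)=\begin{cases}\nu(X)+1,&\beta\,\Phi'(X)>0,\\ \nu(X),&\beta\,\Phi'(X)\le0.\end{cases}$$

*The zero eigenvalue is simple exactly when $\Phi'(X)\ne0$.*

*(ii) If 1 is an eigenvalue of $\alpha T_X$, then $n(u)=\nu(X)+1$.*

*Hence $u$ is stable if and only if all eigenvalues of $\alpha T_X$ are less than 1 and $\Phi'(X)<0$.*

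*Proof.* Put $c_\pm=|u'(\pm X)|$ and $\theta_\pm=v(\pm X)/c_\pm$. On the subspace $\theta_\pm=0$ we have $\mathcal E(v)=\alpha\langle v,(I-\alpha T_X)v\rangle$. This interior form has index $\nu(X)$.

(i) Since $u=T_X(\beta+\alpha u)$, we have $u=\beta h_X$. Thus $u_T=\beta\Psi$, $\beta(1+\alpha\Psi)=1$ and $\Phi(X)=u_T$.

Let $\Gamma(\cdot,y)=(I-\alpha T_X)^{-1}w(\cdot-y)$ and $\gamma=\Gamma(X,-X)$. Completing the square splits $\mathcal E$ into the interior form and a form in $(\theta_-,\theta_+)$ with off-diagonal entry $-\gamma$. Since $u'$ is in the kernel of $\mathcal E$, the vector $(1,-1)$ is in the kernel of the second form. That form is therefore $-\gamma(\theta_-+\theta_+)^2$.

To identify $\gamma$ we differentiate with respect to the endpoint, a classical device of Krein [10]. The equation for $h_X$ gives

$$\partial_Xh_X=(1+\alpha\Psi)\,[\Gamma(\cdot,-X)+\Gamma(\cdot,X)],\qquad \partial_xh_X=(1+\alpha\Psi)\,[\Gamma(\cdot,-X)-\Gamma(\cdot,X)].$$

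Adding these at $x=X$ yields

$$\Psi'=2\gamma\,(1+\alpha\Psi). \tag{5.1}$$

So $\Phi'=2\beta\gamma$, which proves (i).

(ii) Suppose that every solution of $\psi=\alpha T_X\psi$ vanished at $\pm X$. Then this finite-dimensional eigenspace would be closed under differentiation. It would consist of exponential polynomials with all derivatives zero at $X$, which is impossible. So, after a reflection if necessary, some eigenfunction has $\psi(X)\neq0$.

Subtracting multiples of $u'$, we may restrict $\mathcal E$ to $\theta_-=0$. The function $\psi$ is in the kernel of the interior form, and its pairing with the direction $\theta_+$ is $-\psi(X)\ne0$. That direction therefore raises the index by exactly one.

For the last assertion, note that $(I-\alpha T_X)g=\beta$. Pairing with $g$ shows that $\beta>0$ whenever $I-\alpha T_X$ is positive definite. ∎

Let $\hat w(k)=2aA/(a^2+k^2)-2/(1+k^2)$, and suppose that $\alpha\hat w\le1$ on $\mathbb R$. For $A\le a^3$ this means $\alpha\le(a^2-1)/(2(\sqrt{aA}-1)^2)$, which covers the single-pulse examples of [7]. By Plancherel's theorem, $I-\alpha T_X$ is then positive definite for every $X$. By (5.1), $\Phi$ is $C^1$ on $[0,\infty)$ with $\Phi(0)=0$.

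If the roots $X_1<X_2<\cdots$ of $\Phi=u_T$ are simple, the slopes of $\Phi$ at them alternate in sign. A pulse of half-width $X_k$ thus has exactly one positive eigenvalue when $k$ is odd, and is stable when $k$ is even. This proves the pattern found in [7] for the small, large and third pulses.

### 5.2. Infinitely many stable pulses

The characteristic polynomial of the stationary equation on the excited interval is

$$(s^2-a^2)(s^2-1)(1-\alpha\hat w(is))=s^4-\big(a^2+1-2\alpha(aA-1)\big)s^2+a^2-2\alpha a(A-a).$$

Put $\alpha_\pm=(a^2-1)/(2(\sqrt{aA}\mp1)^2)$. For $\alpha_-<\alpha<\alpha_+$ the roots are $\pm\omega$ and $\pm\bar\omega$, where $\omega=\sigma+i\tau$ and $\sigma,\tau>0$. If $A>a$, then $|\omega|^2<a$, and so $2\sigma<a+1$.

**Theorem 5.2.** *Let $A>a$ and $\alpha_-<\alpha<\alpha_+$. Put $\delta=e^{-\pi\sigma/\tau}/\tau$ and suppose that*

$$(a-|\omega|^2)\big(|\omega|^{-2}-\delta/\sigma\big)>(a+1-2\sigma)\,\delta. \tag{5.2}$$

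*Then at the threshold $u_*=(1-|\omega|^2/a)/\alpha$ there are stable single-pulses of infinitely many different widths.*

Condition (5.2) holds whenever $\alpha$ is slightly larger than $\alpha_-$, since $\tau\to0$ there while $\sigma$ has a positive limit. It also holds for the values $A=2.8$, $a=2.4$, $\alpha=0.22$ of [7]. For these, $\omega\approx1.489+0.307i$, $\delta<10^{-6}$ and $u_*\approx0.170$.

*Proof.* No root is imaginary, so $\alpha\hat w<1$. Put $z=e^{-2\omega X}$ and

$$g(x)=g_0+\operatorname{Re}\,c\big(e^{\omega(x-X)}+e^{-\omega(x+X)}\big).$$

Direct integration shows that $g(X)=1$ and $(I-\alpha T_X)g=g_0|\omega|^4/a^2$, provided that

$$\frac{g_0}{s}+\operatorname{Re}\,c\Big(\frac1{s-\omega}+\frac z{s+\omega}\Big)=0\quad(s=1,a),\qquad g_0+\operatorname{Re}\,c(1+z)=1. \tag{5.3}$$

In that case $1-\alpha\Phi(X)=g_0|\omega|^4/a^2$.

At $z=0$ the linear system (5.3) has a unique solution, given by

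$$\frac{g_0}s+\frac{c/2}{s-\omega}+\frac{\bar c/2}{s-\bar\omega}=R(s):=\frac{(s-a)(s-1)}{s(s-\omega)(s-\bar\omega)} .$$

Thus $g_0=a/|\omega|^2$ and $c\neq0$. The solution is real-analytic in $z$ near 0. The first-order change of the rational function in (5.3) vanishes at $1$ and $a$ and is $O(s^{-2})$ at infinity. For real $s$ it therefore equals

$$\operatorname{Re}\frac{cz\,R(s)}{R(-\omega)(s+\omega)} .$$

Taking the residue at $s=0$ gives

$$\Phi(X)=u_*+\operatorname{Re}(\kappa e^{-2\omega X})+O(e^{-4\sigma X}),\qquad\kappa\ne0,$$

and this expansion may be differentiated. So $\Phi=u_*$ and $\Phi'<0$ along a sequence $X\to\infty$.

It remains to show that these roots give pulses. Up to $O(e^{-\sigma X})$ in $C^1[0,X]$, the function $g(X-t)-1$ equals the inverse Laplace transform of $-R(-s)-1/s$, which is

$$(a+1-2\sigma)\,\varphi(t)+(a-|\omega|^2)\int_0^t\varphi,\qquad \varphi(t)=e^{-\sigma t}\,\frac{\sin\tau t}{\tau}.$$

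This function has positive slope at 0 and is positive on $(0,\pi/\tau]$. By (5.2), it has a positive lower bound on $[\pi/\tau,\infty)$. Hence for large $X$ we have $g>1$ on $(-X,X)$, and $u=T_Xg=u_*+(g-1)/\alpha>u_*$ there.

Outside, $u(X+s)=C_1e^{-as}-C_2e^{-s}$ with $C_2>0$ and $C_1-C_2=u_*$, so $u(X+s)\le u_*e^{-s}$. Thus $u$ is a single-pulse, and it is stable by Theorem 5.1. ∎

## 6. Multiple pulses and their instability

### 6.1. The lower bound

We use the matrices $M_j$ to split $\mathcal E$ into one form for each excited interval. Set $M_0=M_N=0$. For $v\in L^2(\mu_j)$, write $\mathbf a(v)=\int\mathbf a\,v\,d\mu_j$ and $\mathbf b(v)=\int\mathbf b\,v\,d\mu_j$. For $\rho\in\mathbb R^2$, with $\rho=0$ when $j=N$, define

$$\mathcal E_j(v,\rho)=\mathcal E(v)-2\,\mathbf a(v)\cdot\rho+\rho\cdot M_j\rho-(\rho+\mathbf b(v))\cdot M_{j-1}(\rho+\mathbf b(v)).$$

The terms containing the $M_j$ telescope, and we obtain

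$$\mathcal E\Big(\sum_jv_j\Big)=\sum_j\mathcal E_j(v_j,\rho_j)\quad\text{whenever}\quad\rho_{j-1}=\rho_j+\mathbf b(v_j)\ \text{ for }2\le j\le N. \tag{6.1}$$

Let $S$ be any state with source $v\mu_j$ and $\mathbf R_+=\rho$. The subscripts $-$ and $+$ denote the constant values to the left and right of $[l_j,r_j]$. The field of $S$ is $y=w*(v\mu_j)+\mathbf b\cdot\mathbf L_-+\mathbf a\cdot\mathbf R_+$. Hence the bilinear form of $\mathcal E_j$ is

$$\mathcal E_j\big((v,\rho),(\tilde v,\tilde\rho)\big)=\int(v-y)\tilde v\,d\mu_j+(\tilde\rho+\mathbf b(\tilde v))\cdot(\mathbf L_--M_{j-1}\mathbf R_-)-\tilde\rho\cdot(\mathbf L_+-M_j\mathbf R_+). \tag{6.2}$$

We prove the following property in the Appendix.

**Proposition 6.1.** *For $1<j<N$, the form $\mathcal E_j$ has index at least two.*

**Theorem 6.2.** *For all $A>1$, $a>1$, $\alpha\ge0$ and $u_T>0$, every $N$-pulse of (1.1)–(1.2) satisfies $n(u)\ge N-1$.*

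*Proof.* Let $N\ge2$. For $j<N$ choose a two-dimensional space $\mathcal V_j$ on which $\mathcal E_j$ is negative definite. For $j=1$ take the pairs $(0,\rho)$, and for the other $j$ use Proposition 6.1. Let $\mathcal V_N=0$.

Let $\zeta_j=(u',\mathbf R_j)$, where $\mathbf R_j$ is the value of $\mathbf R(Z')$ just to the right of $r_j$. By (6.2) and Section 4.2, $\zeta_j$ is a nonzero vector in the kernel of $\mathcal E_j$.

The space $\bigoplus_j(\mathcal V_j\oplus\mathbb R\zeta_j)$ has dimension $3N-2$. The $2N-2$ linear conditions in (6.1) leave a subspace of dimension at least $N$. On it $\sum\mathcal E_j\le0$, with equality only at vectors $(c_1\zeta_1,\dots,c_N\zeta_N)$.

For such a vector the conditions read $(c_{j-1}-c_j)\mathbf R_{j-1}=0$. Since $\mathbf R_{j-1}\ne0$, all $c_j$ are equal, so equality holds only on a line. By (6.1), $\mathcal E$ is negative definite on a space of dimension $N-1$. ∎

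### 6.2. General gain functions

Now let $f$ vanish on $(-\infty,u_T]$ and be positive on $(u_T,\infty)$, where it agrees with a nondecreasing $C^1$ function on $[u_T,\infty)$. The eigenvalue equation is (2.1), with $\alpha$ replaced by $f'(u)$ in $\mu$ and the point masses multiplied by $f(u_T^+)$. Section 4 and the deduction of Theorem 6.2 from Proposition 6.1 are unchanged.

**Theorem 6.3.** *For such a gain, every $N$-pulse with $N\ge2$ is unstable. If $A\le a$, then $n(u)\ge N-1$.*

*Proof.* For $v=u'1_{\{x>r_1\}}$, the value $\mathcal E(v)$ equals $J(\mathcal AZ)$ in the first gap. This is negative by Lemma 4.1.

Let $A\le a$ and $1<j<N$. Since $\mathcal E_j(0,\rho)=\rho\cdot(M_j-M_{j-1})\rho$, it suffices to show that $M_j-M_{j-1}$ is negative definite. Its diagonal entries are negative. Put $s=(s_j-s_{j-1})/2$ and $t=(t_j-t_{j-1})/2$. By (4.5), its determinant is a positive multiple of

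$$(a\tanh s-\tanh t)(a\tanh t-\tanh s). \tag{6.3}$$

In the gap to the left of $l_j$, the pulse agrees with

$$u_-(x)=2m_{j-1}\big[\sqrt{A/a}\,\cosh(ax-s_{j-1})-\cosh(x-t_{j-1})\big].$$

Since $u_-''>a^2u_-$, $u_-(l_j)>0$ and $u_-'(l_j)>0$, this function is positive on $[l_j,\infty)$. As $A\le a$, it follows that $ax-s_{j-1}>|x-t_{j-1}|$ there. Similarly, $s_j-ax>|x-t_j|$ for $x\le r_j$.

Put $\sigma=ax-(s_{j-1}+s_j)/2$ and $\tau=x-(t_{j-1}+t_j)/2$. On $[l_j,r_j]$ we have shown that $s\pm\sigma>|t\pm\tau|$. Hence $s>t$ and $|\sigma|<s-\big|t-|\tau|\big|$. Convexity of $\ln\cosh$ then gives

$$\frac{\cosh\sigma}{\cosh s}<\frac{\cosh\tau}{\cosh t}.$$

By (4.2) and (4.4),

$$\sqrt{aA}\int_{l_j}^{r_j}g\cosh\sigma=(m_{j-1}+m_j)\sinh s,\qquad\int_{l_j}^{r_j}g\cosh\tau=(m_{j-1}+m_j)\sinh t.$$

Therefore $\tanh s<\sqrt{aA}\tanh t\le a\tanh t$, and (6.3) is positive. ∎

## 7. Discussion

Theorems 5.1 and 6.2 settle the linear stability of all pulses of (1.1)–(1.2) with transversal crossings. A pulse is stable exactly when it has one excited interval, the linear network on that interval is stable, and the existence function is decreasing at its half-width. The large pulse need not be the only stable one, as Theorem 5.2 shows.

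We have not treated nonlinear stability. For general gains with $A>a$ we have proved that multiple pulses are unstable, but we do not know whether the bound $N-1$ holds. The proof of Proposition 6.1 uses the linearity of the gain above threshold.

## 8. Appendix: The form on one excited interval

We prove Proposition 6.1. Write $[l,r]=[l_j,r_j]$, $\ell=r-l$, $c_-=u'(l)$, $c_+=-u'(r)$, $M_-=M_{j-1}$, $M_+=M_j$ and $\mathcal F=\mathcal E_j$. By (4.5), $\mathcal F(\zeta_0)<0$ for $\zeta_0=(0,(0,1))$.

**Throughout the Appendix we assume, for a contradiction, that $\mathcal F$ has index one.** Then $\mathcal F\ge0$ on the $\mathcal F$-orthogonal complement of $\zeta_0$. This gives the first two of the following facts.

- **(P1)** A vector orthogonal to $\zeta_0$ with $\mathcal F\le0$ lies in the kernel.
- **(P2)** A two-dimensional space on which $\mathcal F\le0$ contains a nonzero kernel vector.
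- **(P3)** If $\alpha>0$, a kernel vector $(v,\rho)$ with $v=0$ on a subinterval is zero.

For (P3), take the state with $\mathbf L_-=M_-\mathbf R_-$. By (6.2), $v=y$ almost everywhere for $\mu_j$. On the subinterval, $y$ is a vanishing combination of four exponentials, so the state is zero there. By uniqueness it is zero everywhere.

Call a state *matched* if $\mathbf L_\pm=M_\pm\mathbf R_\pm$. By (6.2), the vector $(v,\rho)$ of a matched state is orthogonal to $\zeta_0$ and has $\mathcal F=\int(v-y)v\,d\mu_j$. It is in the kernel only if $v=y$ in $L^2(\mu_j)$.

Our assumption is preserved by the reflection $x\mapsto-x$. To see this, represent $(v,\rho)$ by the state with $\mathbf L_-=M_-\mathbf R_-$, and put $\mathbf d=\mathbf L_+-M_+\mathbf R_+$. Reflecting the state is a bijection between the domains of the two forms. By (6.2), the reflected form takes the value

$$\int(v-y)v\,d\mu_j+\mathbf L_+\cdot(\mathbf R_+-M_+^{-1}\mathbf L_+)=\mathcal F(v,\rho)-\mathbf d\cdot M_+^{-1}\mathbf d\ \ge\ \mathcal F(v,\rho).$$

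So its index is also one, and we may assume that $c_-\ge c_+$.

**Lemma 8.1.** *We have $\beta>0$.*

*Proof.* Otherwise $\alpha>0$. Take $v=g/\alpha$ on $(l,r)$ and $v=0$ at the endpoints, with the matched state that equals $Z$ on $[l,r]$. Then $\mathcal F=(\beta/\alpha)\int_l^rg\le0$, while $v(l)\ne u(l)$. This contradicts (P1). ∎

From now on, a *solution* is a state on $\mathbb R$ with source $\alpha y$. Solutions obey a linear system with constant coefficients. By (4.3), $[S,\tilde S]$ and $H(S)-\alpha y^2/2$ are constant along them. The field of a nonzero solution has isolated zeros.

For a solution $S$ and $l\le x_1\le x_2\le r$, put

$$\zeta(S;x_1,x_2)=\big(y\,1_{(x_1,x_2)},\ \mathbf R(x_2)\big).$$

In (6.2) we represent this vector by the state that equals $S$ on $[x_1,x_2]$ and has $\mathbf L$ and $\mathbf R$ constant outside.

Let $E$ be the solution with $E(0)=-\mathbf e$. Let $k$ be its field, and let $K(x)=\int_0^xk$. Note that $k'(0)=2(aA-1)>0$.

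**Lemma 8.2.** *On $(0,\ell]$ we have $K>0$, and $k'<0$ at every zero of $k$.*

*Proof.* If $\alpha=0$, then $k=2(A\sinh ax-\sinh x)>0$. So let $\alpha>0$.

The functions $p,q$ of $E$ are odd, with $p'(0)=2aA$ and $q'(0)=2$. Evaluating the constant $[E(x-s),E(x+t)]$ at $x=s$ and at $x=0$ gives

$$k(s+t)=\frac{p(s)p'(t)+p'(s)p(t)}{2aA}-\frac{q(s)q'(t)+q'(s)q(t)}2 .$$

With $\xi_\pm=p/\sqrt{aA}\pm q$, it follows that

$$K(2s)=\xi_+(s)\,\xi_-(s),\qquad k'(2s)+k'(0)=\xi_+'(s)\,\xi_-'(s).$$

Both $\xi_\pm$ are positive for small $s>0$. While they remain positive, $k(2s)=0$ forces $\xi_+'\xi_-'\le0$, and hence $k'(2s)<0$. So only the positivity of $K$ needs proof.

Suppose that the first positive zero of $K$ is $2h\le\ell$. On $(0,h)$ we have $p>0$. The function $\psi=aAq-p$ satisfies $\psi''=\psi-(a^2-1)p$ and $\psi(0)=\psi'(0)=0$, so $\psi(h)<0$. If $\xi_-(h)=0$, then $\psi(h)=(\sqrt{aA}-1)p(h)\ge0$. Hence $\xi_+(h)=0$.

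Let $Y$ be the solution with $Y(0)=(-1/\sqrt{aA},\,1/\sqrt{aA},\,1,\,-1)$. Its field at $s$ is $[\mathbf e,Y(s)]=-[E(-s),Y(0)]=\xi_+(s)$, and $H(Y(0))=0$. Thus $H(Y)=0$ and $Y'=\mathcal AY$ at the three points $0,\pm h$.

We find the signs of the components of $Y$. Its source is positive on $(0,h)$. So on $(0,h]$ we have $Q_L>0>Q_R$ and, by (4.1), $q_Y<0$ and $q_Y'<0$. At $h$ we get $p_Y=q_Y<0$ and $p_Y'=q_Y'+\xi_+'<0$. Hence $P_R(h)<0$, and $H=0$ gives $P_L(h)>0$. By oddness, $P_R(-h)=-P_L(h)$ and $Q_R(-h)=-Q_L(h)$.

Therefore $P_RQ_R$ is negative at 0 and positive at $\pm h$. By Lemma 4.1, $\det(\mathbf R(Y),\mathbf R(Y'))$ vanishes at some $x_1\in(-h,0)$ and at some $x_2\in(0,h)$. Choose nonzero solutions $Y_i$ in the span of $Y$ and $Y'$ with $\mathbf R(Y_i)=0$ at $x_i$.

Translate the pulse so that $[-h,h]\subset[l,r]$. By Lemma 4.1, the span of $Y$ and $Y'$ at $h$ is $\{\mathbf L=M_*\mathbf R\}$ with $M_*$ positive definite. The two vectors $\zeta(Y_i;x_i,h)$ are independent and have $\mathbf R_-=0$. Apply (6.2) with the vector of larger support in the first slot. On their span we obtain

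$$\mathcal F(v,\rho)=-\rho\cdot(M_*-M_+)\rho\le0 .$$

Every $v$ in this span vanishes on $(l,x_1)$. This contradicts (P2) and (P3). ∎

Let $U$ and $V$ be the solutions with $U(l)=Z(l)$ and $V(l)=\mathcal AZ(l)$. Let $\Lambda$ be their span, which is Lagrangian at every point. On $(l,r)$ we have $Z'=\mathcal AZ+(\alpha u+\beta)\mathbf e$. So $Z'$ is a solution there, with value $\mathcal AZ+\mathbf e$ at both ends. Variation of constants gives

$$y_U=u+\beta K(x-l)>0,\qquad y_V=u'+k(x-l)\qquad\text{on }[l,r]. \tag{8.1}$$

For $S\in\Lambda$, apply (4.3) to the pairs $(S,Z)$ and $(S,Z')$. This gives

$$I_0(S):=-[S,Z](r)=\beta\int_l^ry,\qquad I_1(S):=[S,\mathcal AZ](r)=y(r)-y(l). \tag{8.2}$$

Consequently

$$G:=\begin{pmatrix}I_0(U)&I_1(U)\\ I_0(V)&I_1(V)\end{pmatrix}=\begin{pmatrix}\beta\int_l^ry_U&\beta K(\ell)\\ \beta K(\ell)&k(\ell)-c_--c_+\end{pmatrix},\qquad G_{11}>0 .$$

**Lemma 8.3.** *We have $\det G\ge0$, and $k>0$ on $(0,\ell]$.*

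*Proof.* Let $D(x)$ be the determinant of the two vectors $\mathbf L(x)-M_+\mathbf R(x)$ for $U$ and $V$. By the last statement of Lemma 4.1, $\det G$ is a negative multiple of $D(r)$, and $D(l)$ is a positive multiple of $\det(M_+-M_-)$.

The matrix $M_+-M_-$ has a negative diagonal entry. It is not negative definite, because $\mathcal F$ has index one. So $D(l)\le0$.

If $\alpha=0$, then $D$ is constant. If $\alpha>0$ and $D(x)=0$ for some $x\in[l,r)$, then some nonzero $\zeta(S;l,x)$ with $S\in\Lambda$ is matched and has $\mathcal F=0$. This contradicts (P1) and (P3). In both cases $D(r)\le0$, so $\det G\ge0$.

It follows that $k(\ell)\ge c_-+c_+>0$. By Lemma 8.2, $k$ then has no zero in $(0,\ell]$. ∎

**Lemma 8.4.** *The minimum of $y_V/y_U$ over $[l,r]$ is not attained at any interior point.*

*Proof.* Suppose that the minimum $\kappa_0$ is attained at $x_0\in(l,r)$, and put $Y=V-\kappa_0U$. Then $y_Y\ge0$ on $[l,r]$, and $y_Y=y_Y'=0$ at $x_0$.

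For linear functions $F,\tilde F$ of a state, write $\{F,\tilde F\}=F(U)\tilde F(V)-F(V)\tilde F(U)$. At $x=l$,

$$\{P_L,Q_L\}>0,\quad\{P_L,Q_R\}>0,\quad\{P_R,Q_L\}<0,\quad\{P_R,Q_R\}<0. \tag{8.3}$$

Let $d_L=\det(\mathbf L(U),\mathbf L(V))$ and $d_R=\det(\mathbf R(U),\mathbf R(V))$. These are positive multiples of $\{P_L,Q_L\}$ and $-\{P_R,Q_R\}$, respectively. We also note that every solution satisfies

$$y''=\big(a^2-2\alpha(aA-1)\big)y+(a^2-1)q. \tag{8.4}$$

*Step 1: $d_L(x_0)>0$.* At $l$ we have $H(Y)=-(a^2-1)Q_L(Z)Q_R(Z)<0$. Since $H-\alpha y^2/2$ is constant, $H(Y)<0$ at $x_0$. There $p_Y=q_Y$ and $p_Y'=q_Y'$, so

$$4aA\,H(Y)=(a^2-1)q_Y^2-(aA-1)(q_Y^2-q_Y'^{\,2})<0 .$$

Thus $q_Y(x_0)\neq0$. Since $y_Y''(x_0)\ge0$, (8.4) gives $q_Y(x_0)>0$. The number $\gamma=q_Y'(x_0)/q_Y(x_0)$ satisfies $1-\gamma^2>(a^2-1)/(aA-1)$. Hence

$$|\gamma|<1,\qquad 1-\gamma>\epsilon:=\frac{a-1}{aA-1}.$$

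In particular $Q_R(Y)>0$ at $x_0$. Since $y_Y\ge0$, (4.2) shows that $Q_R(Y)>0$ at $l$. There $Q_R(Y)=(1-\kappa_0)Q_R(Z)$, so $\kappa_0<1$. By (8.1), $\beta\le1$ and Lemma 8.3, we have $y_U'\le y_V=\kappa_0y_U<ay_U$ at $x_0$.

At $x_0$ the relation $[U,Y]=0$ reads $(aA-1)(q_U'-\gamma q_U)=y_U'-\gamma y_U$. Using it, we find

$$\frac{4aA}{q_Y}\{P_L,Q_L\}=(1-\gamma)(ay_U-y_U')+\epsilon\,(y_U'-\gamma y_U)\ \ge\ \epsilon\,(a-\gamma)\,y_U>0 .$$

*Step 2: $J$ is negative definite on $\Lambda$ at every point of $[l,x_0]$.* This holds at $l$ by Lemma 4.1. If $\alpha=0$, then $\mathbf L$ and $\mathbf R$ are constant and we are done. Let $\alpha>0$, and suppose that $x_1\in(l,x_0]$ is the last point at which the claim fails.

For $S\in\Lambda$, (6.2) gives

$$\mathcal F(\zeta(S;l,x))=-J(S(x))+\mathbf R(x)\cdot M_+\mathbf R(x). \tag{8.5}$$

Since $\mathcal F$ has index one, $J$ is not positive definite on $\Lambda$ at any point of $[l,r]$.

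Choose a nonzero $S\in\Lambda$ with $J(S(x_1))\ge0$. Suppose that $d_R(x)=0$ for some $x\in(l,x_1)$, and take a nonzero $\tilde S\in\Lambda$ with $\tilde{\mathbf R}(x)=0$. By (6.2), $\zeta(\tilde S;l,x)$ is orthogonal to itself and to $\zeta(S;l,x_1)$. By (8.5), $\mathcal F\le0$ on the span of these two independent vectors. Both vanish on $(x_1,r)$, which contradicts (P2) and (P3). So $d_R>0$ on $[l,x_1)$.

Where $d_L\ne0$, write $\Lambda=\{\mathbf R=B(x)\mathbf L\}$ with $B$ symmetric. By (4.2), $\mathbf L\cdot B'\mathbf L=-\alpha y^2$, so $B$ is nonincreasing. If $x_1<x_0$, then $B(x_0)\le B(x)<0$ on $(x_1,x_0]$. Thus $B$ is bounded there, and $d_L\neq0$ on $[x_1,x_0]$. In either case Step 1 gives $d_L(x_1)>0$.

Just to the left of $x_1$ we therefore have $\det B=d_R/d_L>0$. So $B$ is definite there, and it must be negative definite. Since $B$ is nonincreasing, $B(x_1)$ is negative definite. This contradicts the choice of $x_1$.

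*Step 3.* If one of the minors in (8.3) vanished at a point of $[l,x_0]$, some nonzero element of $\Lambda$ would have $J=0$ there. So by Step 2, the signs (8.3) persist on $[l,x_0]$.

Let $\mathcal W=\{y,y'\}$. By (8.4), $\mathcal W'=(a^2-1)\{y,q\}=(a^2-1)\{p,q\}$. Differentiating again,

$$\frac{\mathcal W''}{A(a^2-1)}=(a+1)\big(\{P_R,Q_R\}-\{P_L,Q_L\}\big)+(a-1)\big(\{P_R,Q_L\}-\{P_L,Q_R\}\big)<0 .$$

At $x_0$ we have $\mathcal W=0$ and $\mathcal W'=(a^2-1)y_Uq_Y>0$. Concavity gives $\mathcal W(l)<0<\mathcal W'(l)$. On the other hand, with $q$ and $q'$ taken from $Z$ at $l$,

$$\mathcal W(l)=u_T\big(a^2u_T+(a^2-1)q\big)-c_-^2,\qquad \mathcal W'(l)=(a^2-1)(u_Tq'-c_-q).$$

Since $q>|q'|$, the inequality $\mathcal W(l)<0$ implies $c_->u_T$, and hence $\mathcal W'(l)<0$. This is a contradiction. ∎

*Proof of Proposition 6.1.* Put $\kappa=G_{12}/G_{11}$, $d=\det G/G_{11}\ge0$ and $Y=V-\kappa U$. By (8.2), $\int_l^ry_Y=0$ and $y_Y(r)-y_Y(l)=d$.

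If $y_Y(l)\ge0$, then $y_V/y_U\ge\kappa$ at both endpoints, while $y_V/y_U\le\kappa$ at some interior point. This contradicts Lemma 8.4. Therefore

$$c_+-\kappa u_T\le c_--\kappa u_T=y_Y(l)<0 .$$

Now let

$$S=\frac{d\,u_T}{G_{11}}\,U+(c_+-\kappa u_T)\,Y .$$

Then $I_0(S)=d\,u_T$ and $I_1(S)=d\,c_+$. The field $y$ of $S$ satisfies

$$y(l)=\frac{d\,u_T^2}{G_{11}}+(c_+-\kappa u_T)(c_--\kappa u_T)>0 .$$

Take $v=y$ on $(l,r)$, $v(l)=0$ and $v(r)=d\,c_+$. The state with source $v\mu_j$ that equals $S$ on $(l,r)$ jumps to $S(r)+d\,\mathbf e$ at $r$. By (8.2),

$$[S+d\,\mathbf e,Z](r)=[S+d\,\mathbf e,\mathcal AZ](r)=0 .$$

So $S(r)+d\,\mathbf e$ lies in the Lagrangian plane spanned by $Z(r)$ and $\mathcal AZ(r)$, and the state is matched. Its vector $(v,\rho)$ is orthogonal to $\zeta_0$, and

$$\mathcal F(v,\rho)=d\,\big(d\,c_+-y(r)\big)=-d\,y(l)\le0 .$$

It is not in the kernel, because $v(l)\ne y(l)$. This contradicts (P1). Hence $\mathcal F$ has index at least two. ∎
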